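\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bn}{{\boldsymbol\nu}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\T}{{\rm T}}
\newcommand{\EIG}{{\rm EIG}}
\newcommand{\Var}{{\rm Var}}
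\newcommand{\Ed}{\mathcal E^{\rm det}}
\newcommand{\Er}{\mathcal E^{\rm ran}}

\title{A sharp Gevrey threshold for computing the expected information gain in Bayesian design of experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-independent quasi-Monte Carlo rates for the expected information gain are known for forward maps with derivative bounds $(|\bn|!)^\beta\bb^{\bn}$, $\bb\in\ell^p$, provided that $p<1/\beta$. This paper determines what happens without the last condition. For $\beta>1$ and nonincreasing $\bb$, each of the following holds uniformly in the parameter and data dimensions if and only if $\sup_j j^\beta b_j<\infty$: some deterministic method converges algebraically; some randomized method beats the Monte Carlo exponent; the number of forward solves is polynomial in the signal-to-noise ratio $R$. For $b_j=j^{-r}$ with $1<r\le\beta$, the smallest error attainable with $n$ solves is $\exp(-\Theta((\log n)^{r/\beta}))$ for deterministic methods and $n^{-1/2}\exp(-\Theta((\log n)^{r/\beta}))$ for randomized ones. These rates are attained by a full tensor product rule and by a shifted lattice rule with a random generating vector, respectively. A fixed small tolerance costs $\exp(\Theta((\log R)^{\beta/r}))$ solves, with or without randomization.
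\end{abstract}

\section{Introduction}
A Bayesian experimenter ranks measurement configurations by their expected information gain (EIG), the mutual information between the unknown parameter and the data. If the model is a partial differential equation (PDE) with many uncertain parameters, then the cost of this ranking is governed by the number of forward solves.

Kaarnioja and Schillings~\cite{KS} analyzed quasi-Monte Carlo (QMC) methods for this task. Their standing assumption contains two exponents: a Gevrey order $\beta\ge1$, and an exponent $p<1$ such that the sensitivities $b_j$ of the parameters are $p$-summable. The assumption imposes no relation between them, but the convergence theorems require $p<1/\beta$. We ask whether the design problem itself changes at this point, and what it costs on the other side.

For an ordinary expectation, only the gain over Monte Carlo would be at stake, since an integrand of size $R$ can always be integrated to accuracy $\varepsilon$ with $R^2/\varepsilon^2$ samples. We show that the EIG has no such fallback. Past the threshold, every method needs a number of solves that is superpolynomial in the signal-to-noise ratio.

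\subsection{Literature overview}
The closest work is~\cite{KS}. For sufficiently small $p$, it obtains rates close to $N^{-1/2}$ and $N^{-1}$ for full and sparse tensor products of lattice rules with $N$ integrand evaluations. Its constants are independent of the parameter dimension, but not of the data dimension. Multilevel and median QMC methods for the nested integral are studied in~\cite{BCEKT,BLT}. Chen et al.~\cite{CHHS} replace the prior by a point set and count forward solves only. We follow them in both respects. Their entropy stability estimates, and those of Goldfeld et al.~\cite{GGNP}, are precursors of Lemma~\ref{lem:reduce}.

Gevrey regularity of parametric PDEs is established in~\cite{CL,HSS}. Conditions that tie $p$ to $\beta$ also occur in the QMC analyses of~\cite{CL,GK}; see~\cite{KRG,POH} for more recent work under Gevrey bounds. These are sufficient conditions. We are not aware of a proof of necessity, or of the optimal rates for $p>1/\beta$, even for a single integral. Approximation in unweighted periodic Gevrey spaces is treated in~\cite{KMU}.

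Several tools are borrowed. Positive cubature by convexity goes back to Tchakaloff~\cite{Tch}, and product rules are known to be optimal for unweighted classes of finite smoothness~\cite{HNUW}. Drawing a good generating vector at random is an idea of Bakhvalov~\cite{Bak}, developed for weighted spaces in~\cite{KKNU}. Our lower bounds use an exponentially large space on which the maximum norm controls all derivatives, as in~\cite{NW}, together with random trigonometric polynomials~\cite{Kah} and Gaussian input ensembles~\cite{Hei}. The small-noise construction is modeled on the hidden-shift problem of Simon~\cite{Sim}.

\subsection{Outline of the paper}
All results are uniform in the parameter and data dimensions. The contributions are as follows.
\begin{itemize}
\item We show that $\sup_jj^\beta b_j<\infty$ is necessary and sufficient for algebraic deterministic convergence, for beating the Monte Carlo exponent, and for polynomial cost in the signal-to-noise ratio (Corollary~\ref{cor:threshold}).
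\item For $b_j=aj^{-r}$ with $r\le\beta$, we determine the deterministic and randomized minimal errors up to constants in the exponent (Theorem~\ref{thm:main}). At $r=\beta$ the rates are algebraic, with exponents that depend on the amplitude $a$.
\item We determine the cost for small noise in the same sense, and show that randomization does not reduce it (Theorem~\ref{thm:noise}).
\item We show that, for $r<\beta$, a randomly shifted lattice rule with any fixed generating vector is worse than Monte Carlo (Lemma~\ref{lem:fixed}). Randomizing the generating vector makes it optimal.
\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:model} fix the setting, and Section~\ref{sec:reg} collects the regularity estimates. The two cubature rules are analyzed in Sections~\ref{sec:tensor} and~\ref{sec:lattice}, and the lower bounds are proved in Section~\ref{sec:lower}. The main results follow in Section~\ref{sec:main} and conclusions in Section~\ref{sec:concl}. Appendix~\ref{sec:app} contains an inequality for symmetric polynomials.

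\subsection{Notations and preliminaries}
We use standard multi-index notation and write $\{1:s\}:=\{1,\dots,s\}$. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert space norm, and the spectral norm for matrices. The Frobenius norm is $\|\cdot\|_{\rm F}$. We set $\Theta_s:=[-\frac12,\frac12]^s$ and denote the uniform distribution on $\Theta_s$ by $\mu_0$. For a probability measure $\mu$, we write $\mu(F):=\int F\dd\mu$. A QMC rule is identified with the empirical measure of its nodes, which may be repeated.

\section{Problem setting}\label{sec:setting}
Fix a design and whiten the Gaussian noise. The data are then
\[
Y=G(\bt)+Z,\qquad Z\sim\mathcal N(\mathbf 0,I_k),
\]
where $G\colon\Theta_s\to\mathbb R^k$ is the forward map. For a bounded random vector $X$ independent of $Z$, let $J(X):=I(X;X+Z)$ denote the mutual information. The EIG under a prior $\mu$ is
\[
\EIG(G;\mu):=J(G(\bt)),\qquad\bt\sim\mu,
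\]
and the quantity of interest is $\EIG(G):=\EIG(G;\mu_0)$. If $\mu_n$ is an $n$-point QMC rule, then $\EIG(G;\mu_n)$ is the result of applying this rule to the inner integral of the EIG. It is determined by $n$ forward solves.

\section{Model problem}\label{sec:model}
\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item We have $\beta>1$ and $R\ge1$, and $\bb=(b_j)_{j\ge1}$ is positive and nonincreasing.
\item The forward map belongs to the class $\mathcal G(R)$ of smooth maps $G\colon\Theta_s\to\mathbb R^k$, $s,k\in\mathbb N$, such that
\[
\|\partial^{\bn}G(\bt)\|\le R(|\bn|!)^\beta\bb^{\bn}\quad\text{for all }\bn\in\mathbb N_0^s\text{ and }\bt\in\Theta_s.
\]
\end{enumerate}
\end{assumption}

For $\bb\in\ell^p$ with $p<1$, this is the whitened form of Assumption~4.1 in~\cite{KS}. The number $R$ is the regularity constant divided by the square root of the smallest noise variance. We call it the signal-to-noise ratio.

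An algorithm knows $s,k,R,\beta,\bb$, evaluates $G$ at no more than $n$ adaptively chosen points, and returns a real number. Its steps are Borel maps defined for all possible answers. Let $\Ed(n,R)$ be the supremum over $s$ and $k$ of the infimum, over deterministic algorithms, of the worst-case error for $\EIG(G)$ on $\mathcal G(R)$. Define $\Er(n,R)$ in the same way for randomized algorithms and the root-mean-square error. The smallest $n$ for which these quantities are at most $\varepsilon$ are denoted by $N^{\rm det}(\varepsilon,R)$ and $N^{\rm ran}(\varepsilon,R)$.

\section{Parametric regularity}\label{sec:reg}
\subsection{Reduction to a single integral}
The Fa\`a di Bruno step below is a Hilbert space variant of the one in~\cite[Section~5.1]{KS}. Here neither $k$ nor $R$ enters the derivative bound.

\begin{lemma}\label{lem:reduce}
For every $G\in\mathcal G(R)$ there is a map $F$ from $\Theta_s$ into a separable Hilbert space such that
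\begin{equation}\label{eq:F}
\|\partial^{\bn}F(\bt)\|\le(|\bn|!)^\beta(2\bb)^{\bn}\quad\text{for all }\bn\text{ and }\bt,
\end{equation}
and, for every probability measure $\mu$ on $\Theta_s$,
\[
|\EIG(G;\mu)-\EIG(G)|\le C_R\|\mu(F)-\mu_0(F)\|.
\]
The constant $C_R$ depends only on $R$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. For $\bx\in\mathbb C^k$, put $E_\bx(\by):=\exp(\bx^\T\by-\bx^\T\bx/2)$, so that $\|E_\bx\|_{L^2(\gamma)}=\e^{\|\bx\|^2/2}$. The map $\Psi(\bx):=(\bx^\T\bx/2,E_\bx)\in\mathbb C\oplus L^2(\gamma)$ is entire. On the ball of radius $(1+\e)R$ it is bounded by $A_R:=2\exp((1+\e)^2R^2/2)$. For $\|\bx\|\le R$ and unit vectors $\bu_i$, Cauchy's estimate on the polydisc with radii $\e R/m$ gives
\[
\|{\rm D}^m\Psi(\bx)[\bu_1,\dots,\bu_m]\|\le A_R\Big(\frac m{\e R}\Big)^m\le A_R\,m!\,R^{-m}.
\]
Set $F:=A_R^{-1}\Psi\circ G$, so that $\|F\|\le1$. For $\ell:=|\bn|\ge1$, Fa\`a di Bruno's formula, written as a sum over the partitions $\Pi$ of $\{1:\ell\}$, yields
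\[
\|\partial^{\bn}F\|\le\bb^{\bn}\sum_\Pi|\Pi|!\prod_{B\in\Pi}(|B|!)^\beta
\le\bb^{\bn}(\ell!)^{\beta-1}\sum_\Pi|\Pi|!\prod_{B\in\Pi}|B|!.
\]
The last sum counts permutations of $\{1:\ell\}$ cut into nonempty consecutive pieces, so it equals $2^{\ell-1}\ell!$. This proves~\eqref{eq:F}.

Under the prior $\mu$, the data have the density $\rho_\mu:=\int E_{G(\bt)}\dd\mu(\bt)$ with respect to $\gamma$. Hence
\[
\EIG(G;\mu)=\tfrac12\mu(\|G\|^2)-\int\rho_\mu\log\rho_\mu\dd\gamma .
\]
By Jensen's inequality, $\mu(G)^\T\by-R^2/2\le\log\rho_\mu(\by)\le\rho_\mu(\by)$. Therefore $\|\log\rho_\mu\|_{L^2(\gamma)}\le R+R^2/2+\e^{R^2/2}$. The second claim now follows from $|t\log t-t'\log t'|\le|t-t'|(1+|\log t|+|\log t'|)$ and the Cauchy--Schwarz inequality, because $A_R\mu(F)=(\frac12\mu(\|G\|^2),\rho_\mu)$.
\end{proof}

\subsection{Dependence on the forward map}
The next lemma rests on a directional form of the identity of Guo, Shamai and Verd\'u~\cite{GSV}.

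\begin{lemma}\label{lem:J}\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\|X\|,\|X'\|\le\rho$ almost surely, then $|J(X)-J(X')|\le\rho\,(\E\|X-X'\|^2)^{1/2}$.
\item If $k=1$, $|X|\le\frac12$, and $0\le t_0\le t_1\le2$, then $J(t_1X)-J(t_0X)\ge\frac1{32}(t_1^2-t_0^2)\Var(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_t:=X_0+tV$, where $(X_0,V)$ is bounded and independent of $Z$, and let $Y_t:=X_t+Z$. With $\phi$ denoting the density of $Z$, the density of $Y_t$ is $p_t=\E\,\phi(\cdot-X_t)$. It satisfies
\[
\partial_tp_t=-\nabla\cdot\E[V\phi(\cdot-X_t)],\qquad\nabla\log p_t(\by)=\E[X_t\,|\,Y_t=\by]-\by .
\]
Up to a constant, $J(X_t)=-\int p_t\log p_t$. Since $p_t$ and its derivatives have Gaussian decay and $\log p_t$ grows at most quadratically, we may differentiate and integrate by parts. This gives
\[
\frac{\rm d}{{\rm d}t}J(X_t)=-\E\big[V^\T\nabla\log p_t(Y_t)\big]=\E\big[V^\T(X_t-\E[X_t\,|\,Y_t])\big].
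\]
Part (a) follows with $X_0=X$ and $V=X'-X$, since $\E\|X_t-\E[X_t|Y_t]\|^2\le\rho^2$ for $t\in[0,1]$.

For (b), take $X_0=0$ and $V=X$. The derivative becomes $t\,\E\Var(X|Y_t)$. If $|y|\le1$, then the likelihood $\e^{-(y-tX)^2/2}$ lies in $[\e^{-2},1]$. The posterior thus dominates $\e^{-2}$ times the prior, and $\Var(X|Y_t=y)\ge\e^{-2}\Var(X)$. Moreover, $\PP(|Y_t|\le1)\ge\PP(0\le Z\le2)>0.47$. The derivative is therefore at least $t\Var(X)/16$.
\end{proof}

\subsection{Derivatives of bounded order}
The condition $p<1/\beta$ arises from summing the bounds~\eqref{eq:F} over derivatives of all orders. To reach an accuracy of about $\e^{-L}$, we use only the orders up to $L$.

Suppose that $\bb\in\ell^q$ for some $q\in(0,1)$. Fix an integer $L\ge8$ and define
\begin{equation}\label{eq:H}
x_j:=2L^\beta b_j,\qquad\bar x_j:=\min\{1,x_j\},\qquad H:=\sum_{j\ge1}\log(1+x_j^q),\qquad S:=\sum_{j=1}^s\bar x_j^{\,q}.
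\end{equation}
Then~\eqref{eq:F} implies
\begin{equation}\label{eq:frozen}
\|\partial^{\bn}F(\bt)\|\le\bx^{\bn}\quad\text{for all }|\bn|\le L.
\end{equation}
From $\min\{1,t\}\le2\log(1+t)$ and $(1+t)^q\le1+t^q$ we obtain
\begin{equation}\label{eq:SH}
S\le2H,\qquad\prod_{j=1}^s(1+x_j)\le\e^{H/q}.
\end{equation}
In the next two sections, $C_q$ is a sufficiently large constant that depends only on $q$.

\section{Full tensor product cubature over blocks}\label{sec:tensor}
\begin{theorem}\label{thm:tensor}
For every $s$ and every $n\ge\exp(C_q(H+L))$, there is an $n$-point QMC rule $\mu_n$ such that
\[
\|\mu_n(F)-\mu_0(F)\|\le8(1+H)\e^{-L}
\]
for all Hilbert space valued $F$ satisfying~\eqref{eq:frozen}.
\end{theorem}
\begin{proof}
Divide the $j$th edge of $\Theta_s$ into $\lceil x_j\rceil$ equal parts. By~\eqref{eq:SH}, this creates at most $\e^{H/q}$ cells. After a cell is mapped affinely onto $\Theta_s$, the bound~\eqref{eq:frozen} holds with $\bar\bx$ in place of $\bx$. We construct a rule under this improved bound and copy it to every cell.

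Split $\{1:s\}$ greedily into consecutive blocks $B$ with $\sum_{j\in B}\bar x_j\le L/4$. For every block but the last, this sum exceeds $L/4-1\ge L/8$. The number of blocks is thus
\[
K\le1+8S/L\le1+2H.
\]

Fix a block $B$ and freeze the variables outside it. The Taylor polynomial of degree $L-1$ in $\bt_B$ about the origin approximates $F$ with an error of at most
\[
\frac1{L!}\Big(\frac12\sum_{j\in B}\bar x_j\Big)^L\le(\e/8)^L\le\e^{-L}.
\]
Its term with index $\bn\in\mathbb N_0^B$ is bounded by $t_\bn:=(\bar\bx/2)^{\bn}$, and
\[
\sum_{\bn\in\mathbb N_0^B}t_\bn^q=\prod_{j\in B}\frac1{1-(\bar x_j/2)^q}\le W_B:=\exp\Big(\frac1{2^q-1}\sum_{j\in B}\bar x_j^{\,q}\Big).
\]
Let $\Lambda_B$ be the set of $\bn\in\mathbb N_0^B$ with $t_\bn^{1-q}\ge\e^{-L}/W_B$. Then $\mathbf 0\in\Lambda_B$, and
\[
\sum_{\bn\notin\Lambda_B}t_\bn\le\e^{-L},\qquad|\Lambda_B|\le(W_B\e^{qL})^{1/(1-q)}.
\]
By Carath\'eodory's theorem, there is a probability measure $\mu_B$ on $[-\frac12,\frac12]^B$ with at most $|\Lambda_B|$ atoms that integrates the monomials indexed by $\Lambda_B$ exactly. The map $F$ is uniformly within $2\e^{-L}$ of a combination of these monomials. Hence $\mu_B$ has an error of at most $4\e^{-L}$, whatever the values of the frozen variables.

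Now replace the uniform distribution by $\mu_B$ one block at a time. All factors are probability measures, so the errors add, and $\bigotimes_B\mu_B$ has an error of at most $4K\e^{-L}$. The same bound holds for the composite rule. Its number $n_0$ of atoms satisfies
\[
\log n_0\le\frac Hq+\frac1{1-q}\Big(\frac S{2^q-1}+qKL\Big),\qquad KL\le L+16H.
\]
Thus $n\ge n_0\e^L$ if $C_q$ is large enough. Finally, round each weight up or down to a multiple of $1/n$, keeping the sum equal to one. Since $\|F\|\le1$, this adds at most $n_0/n\le\e^{-L}$ to the error.
\end{proof}

\section{Lattice rules with a random generating vector}\label{sec:lattice}
With the notation~\eqref{eq:H}, define $w_j(h):=|h|^{1/2}\bar x_j^{\,q}/x_j^2$ for $h\in\mathbb Z$, and
\[
\Lambda:=\Big\{\bh\in\mathbb Z^s\setminus\{\mathbf 0\}:\prod_{j=1}^s(1+w_j(h_j))\le\e^{21(L+S)}\Big\}.
\]
We have $1+\sum_{h\ne0}w_j(h)^{-4}\le1+4\max\{x_j^4,x_j^8\}\le(1+x_j)^9$. Together with~\eqref{eq:SH}, this gives
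\begin{equation}\label{eq:count}
|\Lambda|\le\e^{84(L+S)}\prod_{j=1}^s\sum_{h\in\mathbb Z}(1+w_j(h))^{-4}\le\e^{84(L+2H)+9H/q}.
\end{equation}
Let $\widehat F(\bh):=\int_{\Theta_s}F(\bt)\e^{-2\pi{\rm i}\bh\cdot\bt}\dd\bt$. The map $F$ is not assumed to be periodic.

\begin{lemma}\label{lem:tail}
If $F$ satisfies~\eqref{eq:frozen} and $n\in\mathbb N$, then
\[
\sum_{\bh\notin\Lambda\cup\{\mathbf 0\}}\|\widehat F(\bh)\|^2\le\e^{-2L},\qquad
\sum_{\bh\in n\mathbb Z^s\setminus\{\mathbf 0\}}\|\widehat F(\bh)\|^2\le\frac{\e^{2H/q}}{n^2}.
\]
\end{lemma}
\begin{proof}
In one variable, integration by parts gives, for $h\ne0$,
\[
\widehat g(h)=\int_{-1/2}^{1/2}g'(\theta)\,\frac{\e^{-2\pi{\rm i}h\theta}-(-1)^h}{2\pi{\rm i}h}\dd\theta .
\]
Let $\mathfrak u\subseteq\{1:s\}$ with $|\mathfrak u|\le L$, and fix $h_j\ne0$ for $j\in\mathfrak u$. We apply this formula in the variables of $\mathfrak u$ and Parseval's identity in the others, and obtain
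\begin{equation}\label{eq:partial}
\sum_{(h_j)_{j\notin\mathfrak u}}\|\widehat F(\bh)\|^2\le\prod_{j\in\mathfrak u}\frac{x_j^2}{\pi^2h_j^2}.
\end{equation}
Taking singletons $\mathfrak u$ bounds the second sum in the lemma by $\sum_jx_j^2/(3n^2)$, and~\eqref{eq:SH} applies.

For the first sum, put $\kappa:=L/(L+S)$ and $W(\bh):=\sum_{|\mathfrak u|\le L}\prod_{j\in\mathfrak u}\kappa w_j(h_j)$. Since $w_j(0)=0$ and $2\zeta(3/2)<\pi^2$, it follows from~\eqref{eq:partial} that
\[
\sum_{\bh\in\mathbb Z^s}W(\bh)\|\widehat F(\bh)\|^2\le\prod_{j=1}^s(1+\kappa\bar x_j^{\,q})\le\e^{\kappa S}\le\e^L.
\]
If $W(\bh)\le\e^{3L}$, then Lemma~\ref{lem:maclaurin} gives $\prod_j(1+\kappa w_j(h_j))\le\e^{21L}$. By the inequality $(1+t)^\kappa\le1+\kappa t$, this implies $\bh\in\Lambda\cup\{\mathbf 0\}$. All other $\bh$ therefore have $W(\bh)>\e^{3L}$, which proves the claim.
\end{proof}

Let $n$ be prime. Call $\bz\in\{0,\dots,n-1\}^s$ \emph{admissible} if $\bh\cdot\bz\not\equiv0\pmod n$ for all $\bh\in\Lambda$. Draw $\bz$ uniformly among the admissible vectors and, independently, a uniform shift $\boldsymbol\Delta\in[0,1]^s$. Let $\mu_n$ be the rule with nodes $\{i\bz/n+\boldsymbol\Delta\}-\mathbf{\frac12}$, $i=1,\dots,n$, where the braces denote fractional parts.

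\begin{theorem}\label{thm:lattice}
Let $n\ge\exp(C_q(H+L))$ be prime. Then at least half of all generating vectors are admissible, and every $F$ satisfying~\eqref{eq:frozen} obeys
\[
\big(\E\|\mu_n(F)-\mu_0(F)\|^2\big)^{1/2}\le2n^{-1/2}\e^{-L}.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:count}, we may assume that $n\ge2|\Lambda|$ and $n\ge\e^{2L+2H/q}$. If $\bh\in\Lambda$, then $i\boldsymbol e_j\in\Lambda$ for $1\le i\le|h_j|$, so $|h_j|\le|\Lambda|<n$. Thus $\Lambda$ does not meet $n\mathbb Z^s$.

For $\bh\notin n\mathbb Z^s$, exactly a fraction $1/n$ of all vectors $\bz$ satisfy $\bh\cdot\bz\equiv0$. Hence at least half of them are admissible, and an admissible vector satisfies this congruence with probability at most $2/n$. Parseval's identity in the shift and Lemma~\ref{lem:tail} now give
\[
\E\|\mu_n(F)-\mu_0(F)\|^2=\sum_{\bh\ne\mathbf 0}\PP(\bh\cdot\bz\equiv0)\,\|\widehat F(\bh)\|^2
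\le\frac{2\e^{-2L}}n+\frac{\e^{2H/q}}{n^2}\le\frac{3\e^{-2L}}n.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Trigonometric forward maps}
For $m\in\mathbb N$, define
\[
\delta_m:=\exp\big(-\beta(2\pi/b_m)^{1/\beta}\big).
\]
The inequality $t^\ell/\ell!\le\e^t$ with $t=(2\pi/b_m)^{1/\beta}$ shows that
\begin{equation}\label{eq:delta}
\delta_m(2\pi)^{|\bn|}\le(|\bn|!)^\beta\bb^{\bn}\quad\text{for all }\bn\in\mathbb N_0^m.
\end{equation}
This already limits every lattice rule with a fixed generating vector.

\begin{lemma}\label{lem:fixed}
Let $n<2^m$, $s\ge m$, and $\bz\in\mathbb Z^s$. There is a scalar $G\in\mathcal G(1)$ with $\EIG(G)\ge\delta_m^2/256$ such that $\EIG(G;\mu_n)=0$ for every shift $\mu_n$ of the $n$-point lattice generated by $\bz$.
\end{lemma}
\begin{proof}
Two subset sums of $z_1,\dots,z_m$ agree modulo $n$. Their difference gives a nonzero $\bh\in\{0,\pm1\}^s$, supported in $\{1:m\}$, with $\bh\cdot\bz\equiv0\pmod n$. The map $G(\bt):=\frac12\delta_m\cos(2\pi\bh\cdot\bt)$ is constant on each shifted lattice. It belongs to $\mathcal G(1)$ by~\eqref{eq:delta} and has variance $\delta_m^2/8$. Apply Lemma~\ref{lem:J}(b) with $t_0=0$ and $t_1=1$.
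\end{proof}

For general algorithms, put $D:=2^m$ and
\[
\bv(\bt)=\bv_m(\bt):=\bigotimes_{j=1}^m\begin{pmatrix}\cos2\pi\theta_j\\ \sin2\pi\theta_j\end{pmatrix}\in\mathbb R^D.
\]
This is a unit vector, with mean zero and covariance $I/D$ under $\mu_0$. Since $\partial_j\bv(\bt)=2\pi\bv(\bt+\boldsymbol e_j/4)$, every matrix $M$ with $D$ columns satisfies
\begin{equation}\label{eq:bern}
\sup_\bt\|\partial^{\bn}M\bv(\bt)\|=(2\pi)^{|\bn|}\sup_\bt\|M\bv(\bt)\|.
\end{equation}
We need a crude form of the Kahane--Salem--Zygmund inequality~\cite{Kah}.

\begin{lemma}\label{lem:ksz}
For a random vector $\bw\in\mathbb R^D$ and $t>0$,
\[
\PP\Big(\sup_\bt|\bw^\T\bv_m(\bt)|>2t\Big)\le(7m)^m\sup_\bt\PP\big(|\bw^\T\bv_m(\bt)|>t\big).
\]
If each $\bw^\T\bv_m(\bt)$ is centered Gaussian with variance at most one, then the supremum is at most $8m$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
By~\eqref{eq:bern}, moving to the nearest node of a periodic grid of width $1/(7m)$ changes $\bw^\T\bv_m$ by at most $\pi/7<1/2$ times its maximum modulus. A union bound over the grid gives the first claim. For the second, take $t=4m$ and use $2(7m)^m\e^{-8m^2}\le2\e^{-6m^2}<0.01$.
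\end{proof}

We shall use the following standard observation twice. Suppose that an algorithm applies an unknown matrix to $n\le D$ adaptively chosen vectors. By Gram--Schmidt orthogonalization, it can be simulated with $n$ adaptively chosen \emph{orthonormal} vectors. If the matrix has independent $\mathcal N(0,t^2)$ entries, then so do the answers to the orthonormal queries.

\subsection{Fixed noise level}
\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$, $1\le n\le2^{m/2}$, and $R\ge1$,
\[
\Ed(n,R)\ge c\,\frac{\delta_m^2}{m^2},\qquad\Er(n,R)\ge c\,\frac{\delta_m^2}{m^2\sqrt n}.
\]
\end{theorem}
\begin{proof}
Take $s=m$ and $k=1$, and define
\[
\tau:=\frac{\delta_m}{16m},\qquad g_\bw:=\tau\,\bw^\T\bv,\qquad\mathcal K:=\Big\{\bw\in\mathbb R^D:\sup_\bt|\bw^\T\bv(\bt)|\le8m\Big\}.
\]
Then $\Var(g_\bw)=\tau^2\|\bw\|^2/D$. For $\bw\in\mathcal K$ we have $|g_\bw|\le8m\tau=\delta_m/2\le\frac12$. By~\eqref{eq:delta} and~\eqref{eq:bern}, also $tg_\bw\in\mathcal G(1)$ for $0\le t\le2$.

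Run a deterministic algorithm on $G=0$. The vectors $\bw$ for which $g_\bw$ vanishes at the chosen nodes form a subspace of dimension at least $D/2$. By Lemma~\ref{lem:ksz} and Chebyshev's inequality, a standard Gaussian vector in this subspace lies in $\mathcal K$ and has $\|\bw\|^2\ge D/4$ with positive probability. For such a vector, Lemma~\ref{lem:J}(b) gives $\EIG(g_\bw)\ge\tau^2/128$. The algorithm returns the same value for $0$ and $g_\bw$, so its error is at least $\tau^2/256$.

For randomized algorithms, let $\bw\sim\mathcal N(\mathbf 0,I_D)$, $\eta:=1/(4\sqrt n)$, and $d:=\eta\tau^2/32$. We compare the random inputs $g_\bw$ and $(1+\eta)g_\bw$. The Kullback--Leibler divergence of $\mathcal N(0,1)$ from $\mathcal N(0,(1+\eta)^2)$ is at most $\eta^2$. By the observation above and Pinsker's inequality, the two laws of the output have total variation distance at most $(n\eta^2/2)^{1/2}<0.2$.

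By Lemma~\ref{lem:J}(a), the function $\bw\mapsto\EIG(g_\bw)$ is Lipschitz on $\mathcal K$ with constant $8m\tau^2/\sqrt D$. Extend it to $\mathbb R^D$ with the same constant, and let $\overline J$ be the mean of the extension. By Lemma~\ref{lem:ksz}, the Gaussian Poincar\'e inequality, and Chebyshev's inequality, with probability at least $0.97$ we have
\[
\bw\in\mathcal K,\qquad\|\bw\|^2\ge\frac D2,\qquad|\EIG(g_\bw)-\overline J|\le\frac{80m\tau^2}{\sqrt D}\le\frac d4.
\]
Here we used $D/n\ge2^{m/2}$ and $m\ge m_0$. On this event, Lemma~\ref{lem:J}(b) gives
\[
\EIG(g_\bw)\le\overline J+\frac d4,\qquad\EIG((1+\eta)g_\bw)\ge\EIG(g_\bw)+d\ge\overline J+\frac{3d}4.
\]
Suppose that the root-mean-square error on $\mathcal G(R)$ is at most $d/16$. Then the output exceeds $\overline J+d/2$ with probability at most $0.03+\frac1{16}<0.1$ for the first input, and with probability above $0.9$ for the second. This contradicts the total variation bound. Hence $\Er(n,R)\ge d/16$.
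\end{proof}

\subsection{Small noise}
The next construction is specific to the information gain. We map two halves of the parameter domain either to well separated sets or to the same distribution. The data reveal the half in the first case and not in the second, but the symmetry that identifies the halves is hard to detect.

Since $\beta>1$, we can fix a cutoff function $\varphi\colon\mathbb R\to[0,1]$ of Gevrey order in $(1,\beta)$, with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[\frac1{200},\infty)$. It satisfies $|\varphi^{(\ell)}|\le C_\varphi(\ell!)^\beta b_1^\ell$ for all $\ell\ge0$, where $C_\varphi\ge1$ depends only on $\beta$ and $b_1$.

\begin{theorem}\label{thm:hidden}
There is an absolute constant $m_0$ such that $\Er(n,R)\ge\frac1{20}$ whenever
\[
m\ge m_0,\qquad n\le2^{m/5},\qquad R\ge R_m:=200\,C_\varphi\,m/\delta_{m+1}.
\]
\end{theorem}
\begin{proof}
Take $s=m+1$ and $k=m^2$, and write $\bt=(\theta_1,\bt')$. For $M,M'\in\mathbb R^{k\times D}$, define
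\[
G_{M,M'}(\bt):=\frac{100m}{\sqrt k}\big(\varphi(\theta_1)M+\varphi(-\theta_1)M'\big)\bv(\bt').
\]
Let $\sigma:={\rm sign}\,\theta_1$ and $Y:=G_{M,M'}(\bt)+Z$. Given $\sigma=1$, the signal has the law of $G_{M,M}(\bt)$; given $\sigma=-1$, it has the law of $G_{M',M'}(\bt)$. The chain rule for mutual information therefore gives
\begin{equation}\label{eq:chain}
I(\sigma;Y)=\EIG(G_{M,M'})-\tfrac12\EIG(G_{M,M})-\tfrac12\EIG(G_{M',M'}).
\end{equation}

\emph{Step 1: two ensembles.} Let $P$ be a tensor product of $m$ independent, uniformly chosen real Pauli matrices
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Each factor is an isometry of the circle. Hence every value of $P$ preserves both the range and the law of $\bv(\bt')$. The $D^2$ values of $P$ form an orthogonal basis of $\mathbb R^{D\times D}$, and each has squared Frobenius norm $D$. Expanding $\bu\tilde\bu^\T$ in this basis yields
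\begin{equation}\label{eq:pauli}
\E(\bu^\T P\tilde\bu)^2=1/D\quad\text{for all unit vectors }\bu,\tilde\bu.
\end{equation}
Let $M$ have independent standard normal entries and be independent of $P$. Under $\PP_0$, let $M'$ be an independent copy of $M$. Under $\PP_1$, let $M':=MP$.

\emph{Step 2: the information differs.} Consider the conditions
\begin{equation}\label{eq:iso}
\sup_{\bt',\bt''}\big|\bv(\bt')^\T(k^{-1}M^\T M-I)\bv(\bt'')\big|\le\tfrac1{10},\quad\text{and the same for }M',
\end{equation}
and
\begin{equation}\label{eq:sep}
\sup_{\bt',\bt''}\big|k^{-1}\bv(\bt')^\T M^\T M'\bv(\bt'')\big|\le\tfrac1{10}.
\end{equation}
Each expression is a linear form in $\bv_{2m}(\bt',\bt'')$. Under $\PP_0$, its value at a fixed point is an average of $k$ independent centered products of two standard normal variables. By Bernstein's inequality, it exceeds $\frac1{20}$ in modulus with probability at most $2\e^{-c'k}$, where $c'>0$ is absolute. Since $(14m)^{2m}\e^{-c'm^2}\to0$, Lemma~\ref{lem:ksz} shows that~\eqref{eq:iso} and~\eqref{eq:sep} hold with $\PP_0$-probability $1-o(1)$ as $m\to\infty$. Condition~\eqref{eq:iso} also holds with $\PP_1$-probability $1-o(1)$, because $P$ preserves the range of $\bv$.

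Under~\eqref{eq:iso}, each of the three maps in~\eqref{eq:chain} satisfies, for $\bn=(\nu_1,\bn')$,
\[
\|\partial^{\bn}G\|\le200m\,C_\varphi(\nu_1!)^\beta b_1^{\nu_1}(2\pi)^{|\bn'|}\le R_m(|\bn|!)^\beta\bb^{\bn},
\]
by~\eqref{eq:bern} and~\eqref{eq:delta}. These maps thus belong to $\mathcal G(R)$.

If $M'=MP$, then the signal has the same law on both halves, and $I(\sigma;Y)=0$. Suppose instead that~\eqref{eq:iso} and~\eqref{eq:sep} hold. We guess $\sigma$ by comparing
\[
T:=\sup_{\bt''}k^{-1/2}Y^\T M\bv(\bt'')\qquad\text{with}\qquad T':=\sup_{\bt''}k^{-1/2}Y^\T M'\bv(\bt'').
\]
By Lemma~\ref{lem:ksz}, with probability at least $0.98$ the noise $Z$ changes each of these by at most $9m$. If in addition $\theta_1\ge\frac1{200}$, then $T\ge81m$ and $T'\le19m$. The case $\theta_1\le-\frac1{200}$ is symmetric. The guess is therefore wrong with probability at most $0.03$, and Fano's inequality gives $I(\sigma;Y)>\frac12$.

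\emph{Step 3: an accurate algorithm separates the ensembles.} Suppose that an algorithm with $n$ evaluations has root-mean-square error at most $\frac1{20}$ on $\mathcal G(R)$. Apply it to the three maps in~\eqref{eq:chain}. Under~\eqref{eq:iso}, this estimates $I(\sigma;Y)$ with root-mean-square error at most $\frac1{10}$. Let $\mathcal A$ be the event that the estimate exceeds $\frac14$. By Step~2 and Chebyshev's inequality,
\begin{equation}\label{eq:test}
\PP_0(\mathcal A)\ge0.84-o(1),\qquad\PP_1(\mathcal A)\le0.16+o(1).
\end{equation}

\emph{Step 4: the ensembles cannot be separated.} The test uses $n':=3n$ queries of the form $\bu\mapsto(M\bu,M'\bu)$. Fix its internal randomness and make the queries orthonormal. Collect them in $U\in\mathbb R^{D\times n'}$, and collect the answers in $\Xi:=(MU,M'U)\in\mathbb R^{k\times2n'}$. Then $U$ and the outcome of the test are functions of $\Xi$. Under $\PP_0$, the matrix $\Xi$ is standard Gaussian and independent of $P$.

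Under $\PP_1$, for given $P$ and nonadaptive $U$, the rows of $\Xi$ would be independent centered Gaussian vectors with covariance $I+B$, where
\[
B:=\begin{pmatrix}0&U^\T PU\\U^\T P^\T U&0\end{pmatrix}.
\]
In the adaptive case, each query is fixed once the earlier answers are given, so each answer has the same conditional law as in the nonadaptive case. On the set where $\|B\|\le\frac12$, these conditional laws are nondegenerate. Multiplying their densities shows that, on this set, the density of $\Xi$ given $P$ is the same Gaussian expression, evaluated with $U=U(\Xi)$. Its ratio to the standard Gaussian density is
\[
\det(I+B)^{-k/2}\exp\Big(-\tfrac12{\rm tr}\big[\Xi\big((I+B)^{-1}-I\big)\Xi^\T\big]\Big)\ge\e^{-\|B\|\|\Xi\|_{\rm F}^2}.
\]
Here we used $\det(I+B)\le\e^{{\rm tr}B}=1$ and $\|(I+B)^{-1}-I\|\le2\|B\|$. By~\eqref{eq:pauli}, we have $\E_0[\|B\|\,|\,\Xi]\le\E_0[\|U^\T PU\|_{\rm F}\,|\,\Xi]\le n'/\sqrt D$. Consequently,
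\[
\PP_0(\mathcal A)-\PP_1(\mathcal A)\le\PP_0\big(\|B\|>\tfrac12\big)+\E_0\big[\|B\|\|\Xi\|_{\rm F}^2\big]
\le\frac{2n'+2k(n')^2}{\sqrt D}\le36m^2\,2^{-m/10}.
\]
The bound persists after averaging over the internal randomness. For large $m$, it contradicts~\eqref{eq:test}.
\end{proof}

\section{Optimal rates for the expected information gain}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $b_j=aj^{-r}$ with $a\ge1$ and $1<r\le\beta$, and set
\[
\omega(n):=a^{-1/\beta}(\log n)^{r/\beta}.
\]
There are constants $0<c_1<c_2$, depending only on $r$ and $\beta$, such that for every $R\ge1$ and all $n\ge n_0(a,r,\beta,R)$,
\begin{align*}
\e^{-c_2\omega(n)}&\le\Ed(n,R)\le\e^{-c_1\omega(n)},\\
n^{-1/2}\e^{-c_2\omega(n)}&\le\Er(n,R)\le n^{-1/2}\e^{-c_1\omega(n)}.
\end{align*}
The upper bounds are attained by replacing the prior with the QMC rules of Theorems~\ref{thm:tensor} and~\ref{thm:lattice}, respectively. The lower bounds hold already for $k=1$.
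\end{theorem}
\begin{proof}
Take $q:=(r+1)/(2r)$, so that $q<1$ and $rq>1$. With $t_*:=(2aL^\beta)^{1/r}\ge L$, we have
\[
H\le\int_0^\infty\log\big(1+(t_*/t)^{rq}\big)\dd t=t_*\int_0^\infty\log(1+t^{-rq})\dd t.
\]
The last integral is finite. Hence there is a constant $C_r'$, depending only on $r$, with
\begin{equation}\label{eq:cost}
H\le C_q(H+L)\le C_r'(aL^\beta)^{1/r}.
\end{equation}
Choose $L:=\lfloor2c_1\omega(n)\rfloor$, with $c_1$ so small that the right-hand side is at most $\frac12\log n$. For large $n$, we may apply Theorem~\ref{thm:tensor} with $n$ points, and Theorem~\ref{thm:lattice} with a prime in $[n/2,n]$. Lemma~\ref{lem:reduce} then gives
\[
\Ed(n,R)\le8C_R(1+\log n)\e^{-L},\qquad\Er(n,R)\le3C_Rn^{-1/2}\e^{-L}.
\]
The prefactors are absorbed because $\omega(n)/\log\log n\to\infty$.

For the lower bounds, apply Theorem~\ref{thm:lower} with $m=\lceil2\log_2n\rceil$. The quantity $\log(1/\delta_m)=\beta(2\pi/a)^{1/\beta}m^{r/\beta}$ is at most a constant multiple of $\omega(n)$, and the factor $c/m^2$ is absorbed as before.
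\end{proof}

\begin{theorem}\label{thm:noise}
Let $b_j=aj^{-r}$ with $a\ge1$ and $1<r\le\beta$. There are constants $c_3,c_4,R_*>0$, depending only on $a,r,\beta$, such that for all $R\ge R_*$ and $0<\varepsilon<\frac1{20}$,
\[
c_3(\log R)^{\beta/r}\le\log N^{\rm ran}(\varepsilon,R)\le\log N^{\rm det}(\varepsilon,R)\le c_4\big(\log(R/\varepsilon)\big)^{\beta/r}.
\]
\end{theorem}
\begin{proof}
We have $\log R_m=\mathcal O(m^{r/\beta})$. Theorem~\ref{thm:hidden} thus applies with $m$ proportional to $(\log R)^{\beta/r}$, which proves the first inequality.

For the last one, evaluate $G$ at the nodes of Theorem~\ref{thm:tensor}. Return the smallest EIG among the maps $G'\in\mathcal G(R)$ with the same values, or zero if there are none. For fixed $s$ and $k$, the class is compact in the uniform norm and the EIG is continuous. The minimum therefore exists and is a Borel function of the values.

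By the Leibniz rule, $F:=\|G-G'\|^2/(4R^2)$ satisfies~\eqref{eq:F}. It vanishes at the nodes, so $\mu_0(F)\le8(1+H)\e^{-L}$. Lemma~\ref{lem:J}(a) yields
\[
|\EIG(G)-\EIG(G')|\le2R^2\big(8(1+H)\e^{-L}\big)^{1/2}.
\]
By~\eqref{eq:cost}, this is at most $\varepsilon$ when $L$ is a sufficiently large multiple of $\log(R/\varepsilon)$. The same estimate bounds the logarithm of the number of nodes by $\mathcal O(L^{\beta/r})$.
\end{proof}

The threshold can now be identified for arbitrary sequences.

\begin{corollary}\label{cor:threshold}
Let $\beta>1$, let $\bb$ be positive and nonincreasing, and fix $R_0\ge1$ and $\varepsilon\in(0,\frac1{20})$. The following are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\sup_jj^\beta b_j<\infty$;
\item $\Ed(n,R_0)=\mathcal O(n^{-\alpha})$ for some $\alpha>0$;
\item $\Er(n,R_0)=\mathcal O(n^{-1/2-\alpha})$ for some $\alpha>0$;
\item $N^{\rm ran}(\varepsilon,R)=\mathcal O(R^\alpha)$ as $R\to\infty$ for some $\alpha>0$.
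\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), we have $b_j\le aj^{-\beta}$ for some $a\ge1$. The class $\mathcal G(R)$ grows with $\bb$, so (ii)--(iv) follow from Theorems~\ref{thm:main} and~\ref{thm:noise} with $r=\beta$.

Under (ii) or (iii), Theorem~\ref{thm:lower} with $n=\lfloor2^{m/2}\rfloor$ gives $\delta_m^2=\mathcal O(m^22^{-\alpha m/2})$. Under (iv), Theorem~\ref{thm:hidden} gives $2^{m/5}=\mathcal O(R_m^\alpha)$. In each case $\delta_m$ decays exponentially. This means that $\liminf_m b_m^{-1/\beta}/m>0$, which is (i).
\end{proof}

\begin{remark}
If $1/\beta<p<1$, choose $r\in(1/p,\beta)$. Then $b_j=j^{-r}$ meets the standing assumption of~\cite{KS}, but (ii)--(iv) all fail. The endpoint $p=1/\beta$, which is excluded in~\cite{KS}, satisfies (i).
\end{remark}

\begin{remark}
For $r<\beta$, the error $\delta_m^2/256$ in Lemma~\ref{lem:fixed}, with $m=\lfloor\log_2n\rfloor+1$, decays more slowly than every power of $n$. Independent samples achieve $C_Rn^{-1/2}$ by Lemma~\ref{lem:reduce}. Moreover, all shifts return the same wrong value, so the usual error estimate from repeated shifts reports zero.
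\end{remark}

\begin{remark}
The scalar maps $G$ in Lemma~\ref{lem:fixed} and Theorem~\ref{thm:lower} are realized by the elliptic model problem. Take the spatially constant diffusion coefficient $1/(1+G(\bt))$. Since $|G|\le\frac58$, it is uniformly elliptic. By the partition estimate in Lemma~\ref{lem:reduce}, it is Gevrey regular of order $\beta$, with a fixed multiple of $\bb$. The solution is $(1+G(\bt))u_0$, where $u_0$ solves the Poisson problem. A sensor at a point with $u_0=1$ has the same EIG as $G$.
\end{remark}

\section{Conclusions}\label{sec:concl}
The coupling of Gevrey order and summability in the QMC theory of Bayesian design is a property of the problem, and its exact form is $b_j=\mathcal O(j^{-\beta})$. Beyond this threshold, deterministic methods converge more slowly than any power, randomized methods gain only a subpolynomial factor over Monte Carlo, and no method is polynomial in the signal-to-noise ratio. For $b_j=aj^{-r}$, we have quantified all three effects up to constants in the exponent.

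We have not determined these constants, and those in our constructions are far from practical. The results are worst-case statements about forward solves, and they do not count the work for the outer integral. A particular PDE with more structure than its Gevrey bound records may be easier. The small-noise lower bound uses a number of observations that is polylogarithmic in $R$, and it makes no claim for a fixed data dimension.

\appendix
\section{Technical results}\label{sec:app}
\begin{lemma}\label{lem:maclaurin}
Let $t_1,\dots,t_s\ge0$ and $L\in\mathbb N$. If $\sum_{|\mathfrak u|\le L}\prod_{j\in\mathfrak u}t_j\le\e^{3L}$, then $\prod_{j=1}^s(1+t_j)\le\e^{21L}$.
\end{lemma}
\begin{proof}
Let $\sigma_\ell$ be the $\ell$th elementary symmetric polynomial of the $t_j$. It is unchanged if the list is padded with zeros to length $N$. Maclaurin's inequality~\cite[Theorem~52]{HLP} states that $(\sigma_\ell/\binom N\ell)^{1/\ell}$ is nonincreasing in $\ell$. Multiplying by $N$ and letting $N\to\infty$ shows that $(\ell!\,\sigma_\ell)^{1/\ell}$ is nonincreasing. For $\ell>L$, we thus have $\sigma_\ell\le(L!\,\sigma_L)^{\ell/L}/\ell!\le(\e^3L)^\ell/\ell!$. Hence
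\[
\prod_{j=1}^s(1+t_j)=\sum_{\ell\ge0}\sigma_\ell\le\e^{3L}+\exp(\e^3L)\le\e^{21L}.\qedhere
\]
\end{proof}

\end{document}
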